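# Sharp Retrieval in Embedding Model Routing: How Rank and Temperature Set the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding model recommends items through a softmax of low-rank scores. Dai, Golrezaei, and Jaillet (2026) studied online routing among $M$ such models of rank $s$ with inverse temperature $\rho\le1$, where every model recommends almost uniformly. We ask what low rank is worth once the softmax is sharp enough to retrieve. The answer is given by one number, the peak density $\kappa(s,\rho)$ of the von Mises–Fisher distribution. Consider a fixed number of unknown models in dimension $d\ge 2s$, with $\rho\ge\max\{3,\log s\}$ and an oblivious adversary. Beyond a polynomial horizon, the minimax regret against all routing policies is
$$\widetilde\Theta\Big(\sqrt{\min\{\kappa(s,\rho),d\}\,d\,T}\Big).$$
The regret thus grows like $\rho^{(s-1)/4}$ at constant rank and like $e^{\rho/2}$ at large rank. It reaches the full-rank rate $d\sqrt T$ already at $s=\rho=2\log d$. For known models we also obtain the dependence on $M$, with a polynomial-time algorithm. For constant rank the same rate holds against adaptive adversaries.

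## 1 Introduction

A retrieval system with several embedding models must decide which one to call on each query. Dai, Golrezaei, and Jaillet (2026) cast this task as a contextual bandit whose experts are softmax distributions with rank-$s$ scores. Against unrestricted routing policies they obtain regret of order $d\sqrt T$, which they call a curse of dimensionality. They use the low rank to escape it, after passing to a smaller policy class and a linearized regret.

Their analysis bounds all scores by $\rho\le1$. In a catalog of a million items, no item then has probability above $10^{-5}$. Retrieval models are trained far from this regime: E5, for example, divides cosine similarities by a temperature of $0.01$ (Wang et al., 2022). Sharpness also changes the meaning of rank. If the items lie on a circle, a sufficiently sharp model of rank two can single out any one of them. This leads to our question: ***When the models are sharp enough to retrieve, how much does their low rank reduce the cost of learning to route?***

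**Reach (Section 3).** We measure the models by their *reach*, the sum over items of the largest probability that the item ever receives. We show that a rank-$s$ model has reach at most $\kappa(s,\rho)$ up to logarithms, whatever the catalog. All models together have reach at most $e^\rho$.

**Algorithm (Section 4).** We give an algorithm, Layered Item Regression (LIR), whose leading regret term has the reach in place of the item dimension. Its regret is exact, not linearized, and is measured against all policies. The best earlier bound we know that allows $\rho>1$ is the $\widetilde O(d\sqrt T)$ of Dai et al. (2026), which assumes known models and improves with neither $s$ nor $\rho$.

**Optimality and Adaptivity (Section 5).** We prove a matching lower bound, which yields our main result, Corollary 7. We then extend the rate to adaptive adversaries when the rank is small.

### 1.1 Related Literature

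**Model Routing.** The problem is due to Dai et al. (2026). For unknown models they bound the unrestricted regret by $\widetilde O(d\sqrt{MT})+O(\rho^2T)$, which is vacuous for $\rho\ge1$. Wei et al. (2026) study routing among language models under a feedback budget.

**Bandits with Stochastic Experts.** Reach is the sum of Shtarkov (1987). McMahan and Streeter (2009) used this quantity to bound regret against the best of finitely many experts whose advice is visible. Sen et al. (2018) and Eldowa et al. (2024) use related overlap measures. Our benchmark changes expert with every query, and the advice may be hidden.

**Linear Bandits.** The layers of LIR follow Auer (2002), Chu et al. (2011), and Li et al. (2019). Its exploration rates follow the inverse-gap principle of Abe and Long (1999) and Foster and Rakhlin (2020). Kirschner and Krause (2019) already regress on realized features while acting on expected ones, with regret governed by the full feature dimension. Our Lemma 4 shows that this can lower the effective dimension. Adaptively chosen action sets are studied by Jin (2026).

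**Capacity of Embeddings.** Weller et al. (2025) use sphere packing to bound the number of sets retrievable with a margin. Our Lemma 9 is a softmax counterpart of their step of adding two margin inequalities. Random spherical codes, used in our lower bound, also appear in dense associative memories (Lucibello and Mézard, 2024). Sui et al. (2026) bound the approximate rank of softmax attention, and our Lemma 12 is a statement of that kind. We also use the change of variables of Minty (1962), applied to entropic transport by Carlier et al. (2023), and the lifting to a sphere of Dudley (1974) and Bronshtein and Ivanov (1975).

## 2 Setup: Routing among Sharp Low-Rank Experts

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_V^2=x^\top Vx$. Unmarked norms are Euclidean or spectral, and $\otimes$ is the Kronecker product. The letter $C$ denotes absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide a fixed power of the logarithm of all parameters, including the number of items.

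### 2.1 Rewards and Models

The learner knows a catalog $\mathcal A$ of $N$ items in the unit ball of $\mathbb R^{d_a}$. Queries lie in the unit ball of $\mathbb R^{d_q}$. Mean rewards and the recommendation distributions of the models $m\in[M]$ are
$$r(q,a)=a^\top\Psi^*q,\qquad \xi_m(a\mid q)\propto\exp(a^\top\Psi_mq).$$
The reward kernel $\Psi^*$ is unknown and satisfies $\|\Psi^*\|\le1$. Each model kernel $\Psi_m$ has rank at most $s\le\min\{d_a,d_q\}$ and norm at most $\rho$. This is the model of Dai et al. (2026) without misspecification, except that we take $\rho\ge1$. We treat both known and unknown model kernels. The bounds $s$ and $\rho$ are known.

### 2.2 Protocol and Regret

In round $t\in[T]$ the learner sees $q_t$ and picks a model $m_t$. It then observes an item $a_t\sim\xi_{m_t}(\cdot\mid q_t)$ and a reward $r_t=r(q_t,a_t)+\eta_t$. The noises $\eta_t$ are centered, 1-sub-Gaussian, and independent of each other and of all other sources of randomness. Except in Section 5.2, the queries are arbitrary but fixed before the game.

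Let $R_m(q)=\sum_a\xi_m(a\mid q)\,r(q,a)$. The regret is
$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\Big(\max_mR_m(q_t)-R_{m_t}(q_t)\Big).$$
It upper bounds the exact policy regret for every policy class, including the log-quadratic class of Dai et al.

## 3 Reach: How Many Items Can a Low-Rank Softmax Retrieve?

The *reach* of the models is
$$\mathcal S=\sum_{a\in\mathcal A}\bar p(a),\qquad \bar p(a)=\max_{m\in[M],\ \|q\|\le1}\xi_m(a\mid q).$$
It equals $1$ if all recommendations are uniform, and it approaches $N$ if every item can be singled out. For $u$ uniform on the unit sphere of $\mathbb R^s$, define
$$\kappa=\kappa(s,\rho)=\frac{1}{\mathbb E\,e^{\rho(u_1-1)}}.$$
This is the peak of the von Mises–Fisher density relative to the uniform measure. It is at least $1$ and is nondecreasing in $\rho$. Also, $-\log\kappa$ is the optimal value of the uniformity loss of Wang and Isola (2020) with parameter $\rho/2$.

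**Theorem 1 (Reach Bound).** *For every catalog and all model kernels,*
$$\mathcal S\le\min\big\{e^\rho,\ CM\kappa\log^2(2N)\log(2\rho)\big\}.$$

**Proposition 2 (Size of $\kappa$).** *We have $e^{\rho-\rho^2/(2s)}\le\kappa\le e^\rho$ and $\kappa(1,\rho)\le2$. For $s\ge2$ and $\alpha=(s-1)/2$,*
$$(1+\rho/\alpha)^\alpha\le\kappa\le\sqrt{2\pi s}\;e^\alpha(1+\rho/\alpha)^\alpha .$$

The proofs are in Appendix A. Theorem 1 assumes no relation between an item and the query that best retrieves it. The proof merges each such pair into one point on a sphere. The normalization of the softmax then forces these points to have small Gaussian energy, which limits their total weight.

The quantity that will govern the regret is
$$K=\min\{M\kappa,\ e^\rho,\ d_a\}.$$

**Table 1: Minimax regret up to logarithms, for unknown kernels, fixed $M$, and $d_a=d_q=d$, under the conditions of Corollary 7(c).**

| Regime | Order of $\kappa$ | Minimax regret |
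|---|---|---|
| $s=1$ | $1$ | $\sqrt{dT}$ |
| constant $s\ge2$ | $\rho^{(s-1)/2}$ | $\min\{\rho^{(s-1)/4},\sqrt d\}\sqrt{dT}$ |
| $\rho^2\le s\le e^\rho$ | $e^\rho$ | $\min\{e^{\rho/2},\sqrt d\}\sqrt{dT}$ |
| $\min\{s,\rho\}\ge2\log d$ | at least $d$ | $d\sqrt T$ |

The last row shows that $s\ll d$ alone gives no worst-case protection. For $d=768$, the threshold $2\log d$ is below $14$.

## 4 Layered Item Regression (LIR) for Model Routing

Small reach does not confine the mean recommendations to a small subspace, so we cannot simply reduce the dimension. LIR instead regresses rewards on the items that were actually sampled. The randomness of the softmax then supplies exploration.

### 4.1 Layers, Forecasts, and Estimates

LIR has $L$ layers. Each round is recorded in exactly one layer, and a layer uses only its own record. Put $x_t=a_t\otimes q_t$ and $\lambda=2\log\big(2(N+M)d_ad_qT^3\big)$. Summing over its record, a layer maintains
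$$\Lambda=\lambda I+\sum_\tau x_\tau x_\tau^\top,\qquad \hat\theta=\Lambda^{-1}\sum_\tau r_\tau x_\tau .$$

It also maintains a forecast $\hat\xi_m$ of each $\xi_m$, which never uses rewards. For known kernels, $\hat\xi_m=\xi_m$. Otherwise $\hat\xi_m$ is the Bayes predictive distribution under a uniform prior on a net of rank-$s$ kernels (Appendix B.1).

**Lemma 3 (Forecast Error).** *Summing over the rounds recorded in any one layer,*
$$\mathbb E\sum_t\|\hat\xi_{m_t}(\cdot\mid q_t)-\xi_{m_t}(\cdot\mid q_t)\|_1^2\le\mathcal E .$$
*Here $\mathcal E=0$ for known kernels, and $\mathcal E=2M\big(s(d_a+d_q)\log(1+4\rho T)+2\big)$ otherwise.*

Let $\operatorname{clip}$ denote projection onto $[-2,2]$. On a query $q$, a layer computes
$$\hat x_m=\sum_a\hat\xi_m(a\mid q)\,a\otimes q,\qquad w_m=\sqrt\lambda\,\|\hat x_m\|_{\Lambda^{-1}},\qquad \hat R_m=\sum_a\hat\xi_m(a\mid q)\operatorname{clip}\langle\hat\theta,a\otimes q\rangle .$$
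Finally, let $B=4\lambda d_q+50\mathcal E$ and $L=\max\{1,\lceil\frac12\log_2\frac{T}{MB}\rceil\}$.

> **Algorithm 1: Layered Item Regression.** In round $t$, set $\mathcal C=[M]$. For $\ell=1,\dots,L$, use the quantities of layer $\ell$ at $q_t$ as follows.
>
> 1. If some $m\in\mathcal C$ has $w_m>2^{-\ell}$, route to the first such $m$, record the round in layer $\ell$, and end the round.
> 2. Otherwise, with probability $2^{\ell-L}$, route to a uniform $m\in\mathcal C$, record the round in layer $\ell$, and end the round.
> 3. Otherwise, keep in $\mathcal C$ only those $m$ with $\hat R_m\ge\max_{m'\in\mathcal C}\hat R_{m'}-4\cdot2^{-\ell}$.

Step 1 controls the reward noise. Step 2 controls the forecast error and the ridge bias, which are small only on average.

### 4.2 Potential Lemma and Regret Bound

Let $\bar x_t=\sum_a\xi_{m_t}(a\mid q_t)\,a\otimes q_t$, and let $\Lambda_t$ be a layer's matrix before round $t$.

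**Lemma 4 (Potential of Mean Features).** *Summing over the rounds recorded in any one layer,*
$$\mathbb E\sum_t\|\bar x_t\|^2_{\Lambda_t^{-1}}\le\Phi:=2\min\{\mathcal S,d_a\}\,d_q\log(1+NT)+1 .$$

The usual elliptical potential argument gives only $\widetilde O(d_ad_q)$. The gain arises because the matrix is built from samples but is evaluated at their means.

**Theorem 5 (Regret Bound).** *LIR satisfies*
$$\mathfrak R_T=\widetilde O\Big(\sqrt{\min\{\mathcal S,d_a\}\,d_qT}+\sqrt{M(d_q+\mathcal E)T}\Big).$$
*By Theorem 1, this is $\widetilde O\big(\sqrt{(K+M)d_qT}\big)$ for known kernels, and $\widetilde O\big(\sqrt{Kd_qT}+M\sqrt{s(d_a+d_q)T}\big)$ for unknown kernels.*

The proofs are in Appendix B. LIR does not need to know $\mathcal S$. With known kernels, a round takes time polynomial in $N,M,d_a,d_q,\log T$. With unknown kernels, our forecaster takes exponential time.

## 5 Optimality and Adaptive Queries

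### 5.1 A Matching Lower Bound

**Theorem 6 (Lower Bound).** *Let $M\ge2$, $\rho\ge3$, $d_a\ge4$, $d_q\ge2s$, and $T\ge(\rho Kd_q)^2$. There are a catalog of at most $d_a$ items, model kernels, and a query sequence with the following property. Every learner, even one that knows all of them, has $\mathfrak R_T=\Omega(\sqrt{Kd_qT})$ for some reward kernel, under standard Gaussian noise.*

The construction (Appendix C) spends almost all of each item's norm on a spherical code, which lets the models address $\Omega(K)$ items. The rest of the norm lies in coordinates that no model sees. These give each item its own $\Omega(d_q)$ reward parameters.

**Corollary 7 (Minimax Regret).** *Under the conditions of Theorem 6, fix any $N\ge d_a$. The minimax regret over instances with at most $N$ items is*
$$\widetilde\Theta\Big(\sqrt{\min\{M\kappa(s,\rho),\,e^\rho,\,d_a\}\;d_q\,T}\Big)$$
*in each of the following cases:*

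*(a) the kernels are known and $M\le\min\{e^\rho,d_a\}$;*

*(b) the kernels are unknown, $d_a=d_q$, and $K\ge M^2s$;*

*(c) the kernels are unknown, $d_a=d_q$, $M$ is constant, and $\rho\ge\log s$.*

*Proof.* Combine Theorems 5 and 6. In (a) we have $K\ge M$, and (b) is immediate. In (c), Proposition 2 gives $\kappa\ge\kappa(s,\log s)\ge s\,e^{-\log^2s/(2s)}\ge s/2$, so $K\ge s$. ∎

In case (c), $K$ has order $\min\{\kappa,d_a\}$ because $\kappa\le e^\rho$. This is the rate stated in the abstract.

### 5.2 Adaptive Queries

Now let each query depend on the past.

**Theorem 8 (Adaptive Adversary).** *Let $F=\min\{d_a,\ (C+C\log(NT)/s)^s\,\kappa\}$. With unknown kernels and adaptive queries, some algorithm attains*
$$\mathfrak R_T=\widetilde O\Big(M\sqrt{\big(Fd_q+s(d_a+d_q)\big)T}\Big).$$

The proof is in Appendix D, and the algorithm is not efficient. Take $M$ constant and $d_a=d_q=d$. For constant $s$, the bound matches Theorem 6 up to logarithms. For $s=o(\log d)$ and $N,T,\rho$ polynomial in $d$, it matches up to a factor $d^{o(1)}$. It is also tight whenever $\kappa\ge d$.

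## 6 Conclusion and Future Research

For sharp embedding models, the cost of learning to route is set by how many items the models can retrieve. Low rank helps only by limiting this number. In the worst case the benefit is gone once rank and inverse temperature both reach $2\log d$.

Several cases are not settled here. For unknown kernels, our bounds can differ when $K<M^2s$ or $d_a\gg d_q$, and we have no efficient forecaster. For adaptive queries, Theorem 8 does not match the lower bound when $s\gtrsim\log d$ and $\kappa\ll d$. We also do not treat misspecification, or lower bounds at shorter horizons.

# Technical Appendices

## A Omitted Proofs for the Reach

Given vectors $(v_a)_{a\in\mathcal A}$ in a Euclidean unit ball, write
$$p_z(a)=\frac{e^{\langle z,v_a\rangle}}{\sum_be^{\langle z,v_b\rangle}},\qquad h(n)=\max_a\langle n,v_a\rangle .$$
Every distribution of model $m$ is some $p_z$ with $z\in\mathbb R^s$ and $\|z\|\le\rho$. To see this, let $v_a$ be the projection of $a$ onto an $s$-dimensional space containing the range of $\Psi_m$.

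### A.1 Two Geometric Lemmas

**Lemma 9 (Energy Inequality).** *Let $\mathcal B\subseteq\mathcal A$, choose any vectors $(z_a)_{a\in\mathcal B}$, and put $\pi_a=p_{z_a}(a)$. Then*
$$\sum_{a,b\in\mathcal B}\pi_a\pi_b\,e^{-\frac12\langle z_a-z_b,\,v_a-v_b\rangle}\le\sum_{a\in\mathcal B}\pi_a .$$

*Proof.* The normalizing constants cancel in the identity
$$\frac{p_{z_a}(b)\,p_{z_b}(a)}{\pi_a\pi_b}=e^{-\langle z_a-z_b,\,v_a-v_b\rangle}.$$
So each summand equals $\sqrt{\pi_ap_{z_a}(b)\cdot\pi_bp_{z_b}(a)}$, which is at most $\frac12\big(\pi_ap_{z_a}(b)+\pi_bp_{z_b}(a)\big)$. Sum, using $\sum_{b\in\mathcal B}p_{z_a}(b)\le1$. ∎

**Lemma 10 (Lifting to the Sphere).** *To each pair $(n,a)$ of a unit vector and an item, one can assign a unit vector $u$ and a number $\sigma\in[1-h(n)+\langle n,v_a\rangle,\,1]$ such that any two pairs $(n,a),(n',b)$ satisfy*
$$\|(n+v_a)-(n'+v_b)\|^2\le4\|u-u'\|^2+(\sigma-\sigma')^2 .$$

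*Proof.* Put $y=n+v_a$. Let $\sigma$ be the maximum of $\langle\nu,y\rangle-h(\nu)$ over unit vectors, and let $\nu$ attain it. Testing with $n$ gives the lower bound on $\sigma$. The upper bound follows from $\langle\nu,v_a\rangle\le h(\nu)$.

Since $\|y\|\le2$, there is $c\ge0$ with $\|y+c\nu\|=2$. Set $u=(y+c\nu)/2$. Maximality of $\sigma'$ gives $\langle\nu,y-y'\rangle\ge\sigma-\sigma'$, and symmetrically $\langle\nu',y'-y\rangle\ge\sigma'-\sigma$. Also $\|c\nu-c'\nu'\|\ge|c-c'|$. Expanding the square,
$$4\|u-u'\|^2\ge\|y-y'\|^2+2(c-c')(\sigma-\sigma')+(c-c')^2\ge\|y-y'\|^2-(\sigma-\sigma')^2.\qquad∎$$

### A.2 Reach Bound (Theorem 1)

**The bound $e^\rho$.** Take $v_a=a$, and let $z_a=\Psi_mq$ for a pair $(m,q)$ attaining $\bar p(a)$. The points $y_a=(a+z_a/\rho)/2$ lie in the unit ball, and $\langle z_a-z_b,a-b\rangle\le\rho\|y_a-y_b\|^2$. Draw $a,b$ independently from $\bar p/\mathcal S$, so that $\mathbb E\|y_a-y_b\|^2\le2$. Lemma 9 and Jensen's inequality give
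$$1/\mathcal S\ge\mathbb E\,e^{-\rho\|y_a-y_b\|^2/2}\ge e^{-\rho}.$$

**The bound by $\kappa$.** Reach is subadditive over models, so it suffices to bound $\sum_a\max_{\|z\|\le\rho}p_z(a)$ in $\mathbb R^s$. Items whose maximum is at most $e^2/N$ contribute at most $e^2$, and we discard them. If any item remains, then $\log N>2$.

Let $z_a^0$ be a maximizer for a remaining item $a$. Since $p_z(a)\le e^{2\|z\|}/N$, we have $\|z_a^0\|>1$. Also, every exponent in
$$1/p_{z_a^0}(a)=\sum_be^{\langle z_a^0,\,v_b-v_a\rangle}$$
is at most $\log N$.

Round $\|z_a^0\|$ up to the nearest number of the form $\omega=\rho(1+1/\log N)^{-j}$ with $j\ge0$. Let $z_a=\omega n_a$, where $n_a=z_a^0/\|z_a^0\|$. Each exponent increases by at most $1$. Hence
$$\pi_a:=p_{z_a}(a)\ge p_{z_a^0}(a)/e,\qquad h(n_a)-\langle n_a,v_a\rangle\le(1+\log N)/\omega .$$

Apply Lemma 10 to $(n_a,a)$ to get $u_a$ and $\sigma_a$. Group the items first by $\omega$, and then by intervals of length $1/\omega$ containing $\sigma_a$. There are at most $(1+2\log N\log\rho)(2+\log N)$ groups. Within a group $\mathcal B$, since $\omega\ge1$,
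$$\langle z_a-z_b,v_a-v_b\rangle\le\frac\omega4\|(n_a+v_a)-(n_b+v_b)\|^2\le\omega\|u_a-u_b\|^2+\frac14 .$$

The kernel $G(u,u')=e^{-\omega\|u-u'\|^2/2}$ is positive definite. On the sphere, its average over a uniform $u'$ is $1/\kappa(s,\omega)$ for every $u$. Expanding $\iint G\,d(\mu-\mathrm{unif})^{\otimes2}\ge0$ therefore gives $\iint G\,d\mu^{\otimes2}\ge1/\kappa(s,\omega)\ge1/\kappa$ for every probability measure $\mu$ on the sphere.

Take $\mu$ proportional to $\sum_{a\in\mathcal B}\pi_a\delta_{u_a}$. Lemma 9 gives
$$e^{-1/8}\kappa^{-1}\Big(\sum_{a\in\mathcal B}\pi_a\Big)^2\le\sum_{a\in\mathcal B}\pi_a .$$
So each group contributes at most $e^{9/8}\kappa$ to the reach. ∎

### A.3 Size of $\kappa$ (Proposition 2)

The argument holds for all $\rho\ge0$. The odd moments of $u_1$ vanish, and $\mathbb Eu_1^{2j}\le(2j-1)!!/s^j$. Hence $1\le\mathbb Ee^{\rho u_1}\le e^{\rho^2/(2s)}$. For $s=1$ we have $\kappa=e^\rho/\cosh\rho\le2$.

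For $s\ge2$, the variable $Y=(1-u_1)/2$ has law $\mathrm{Beta}(\alpha,\alpha)$. If $X\sim\mathrm{Gamma}(2\alpha)$ is independent of $Y$, then $XY\sim\mathrm{Gamma}(\alpha)$. Jensen's inequality in $X$ gives
$$1/\kappa=\mathbb Ee^{-2\rho Y}\le\mathbb Ee^{-(\rho/\alpha)XY}=(1+\rho/\alpha)^{-\alpha}.$$

Next, $Z=1-u_1^2$ has law $\mathrm{Beta}(\alpha,\frac12)$. Using $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$,
$$\Pr(Z\le z)\ge\frac{z^\alpha\,\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha+1)}\ge\frac{z^\alpha}{\sqrt{\pi s/2}} .$$
When $u_1\ge0$ we have $1-u_1\le Z$. By symmetry, $1/\kappa\ge e^{-\rho z}z^\alpha/\sqrt{2\pi s}$. Take $z=\alpha/(\alpha+\rho)$. ∎

## B Omitted Proofs for Layered Item Regression

We repeatedly use that the model and the layer of a round are chosen before its item is drawn.

### B.1 Forecast Error (Lemma 3)

Every admissible kernel has the form $\rho V^\top U$, with $U\in\mathbb R^{s\times d_q}$, $V\in\mathbb R^{s\times d_a}$, and $\|U\|,\|V\|\le1$. Take $\frac1{2\rho T}$-nets of these two unit balls. This gives a set $\mathcal N$ of at most $(1+4\rho T)^{s(d_a+d_q)}$ admissible kernels, one of which is within $1/T$ of $\Psi_m$. Its log-probabilities are within $2/T$ of the true ones.

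Consider the rounds routed to $m$ and recorded in the layer. The predictive probabilities multiply to the average likelihood over $\mathcal N$. So on every sample path,
$$\sum_t\log\frac{\xi_m(a_t\mid q_t)}{\hat\xi_m(a_t\mid q_t)}\le\log|\mathcal N|+2 .$$
In expectation, the left side is a sum of KL divergences. Apply Pinsker's inequality and sum over $m$. ∎

### B.2 Potential of Mean Features (Lemma 4)

On rounds recorded in the layer, put $X_t=x_tx_t^\top$ and $p_t=\xi_{m_t}(\cdot\mid q_t)$. On other rounds, set $X_t$, $p_t$, and $\bar x_t$ to zero. Given everything before the item is drawn, $X_t$ has mean $\bar X_t=\sum_ap_t(a)\,aa^\top\otimes q_tq_t^\top$.

**Step 1: replacing samples by their means.** For a fixed symmetric $H$ and a random symmetric $Y$, Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{H+Y}\le\operatorname{Tr}e^{H+\log\mathbb Ee^Y}$ (Tropp, 2012, Corollary 3.3). Since $0\preceq X_t\preceq I$, we have $e^{-X_t}\preceq I-X_t/2$. Thus conditionally $\log\mathbb Ee^{-X_t}\preceq-\bar X_t/2$, and
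$$\operatorname{Tr}\exp\sum_{\tau\le t}\big(\tfrac12\bar X_\tau-X_\tau\big)$$
is a nonnegative supermartingale starting at $d_ad_q$. By Ville's inequality, it stays below $e^{\lambda/2}$ except with probability $d_ad_qe^{-\lambda/2}\le1/T$. The exceptional event contributes at most $1$ to the expectation. Outside it, since $\lambda\ge2$ and $\bar X_t\preceq I$,
$$\Lambda_t\succeq\frac\lambda2I+\frac12\sum_{\tau<t}\bar X_\tau\succeq\frac12H_t,\qquad H_t:=I+\sum_{\tau\le t}\bar X_\tau .$$

It remains to bound $\sum_t\|\bar x_t\|^2_{H_t^{-1}}$ on every path. We use the inequality $\operatorname{Tr}\big(V^{-1}(V-V')\big)\le\log\det V-\log\det V'$ for $V\succeq V'\succ0$. Since $\bar x_t\bar x_t^\top\preceq\bar X_t$, it bounds the sum by $d_ad_q\log(1+T)$.

**Step 2: splitting over items.** Let $V_{a,t}=I/N+\sum_{\tau\le t}p_\tau(a)q_\tau q_\tau^\top$. Since $\sum_aaa^\top/N\preceq I$, we have $H_t\succeq\sum_aaa^\top\otimes V_{a,t}$. For any $d_a\times d_q$ matrix $\Theta$, flattened to a vector $\vartheta$, Cauchy–Schwarz gives
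$$\langle\bar x_t,\vartheta\rangle^2=\Big(\sum_ap_t(a)\langle\Theta^\top a,q_t\rangle\Big)^2\le\Big(\sum_ap_t(a)^2\|q_t\|^2_{V_{a,t}^{-1}}\Big)\sum_a\|\Theta^\top a\|^2_{V_{a,t}} .$$
The last sum is at most $\|\vartheta\|_{H_t}^2$. Taking the supremum over $\vartheta$ and using $p_t(a)\le\bar p(a)$,
$$\sum_t\|\bar x_t\|^2_{H_t^{-1}}\le\sum_a\bar p(a)\sum_t\operatorname{Tr}\big(V_{a,t}^{-1}(V_{a,t}-V_{a,t-1})\big)\le\mathcal S\,d_q\log(1+NT).\qquad∎$$

### B.3 Estimation Error

Let $\theta$ be the flattening of $\Psi^*$, so that $\|\theta\|^2\le d_q$. In a given layer and round, $\hat\theta=\theta+\zeta-\beta$, where $\zeta=\Lambda^{-1}\sum_\tau\eta_\tau x_\tau$ and $\beta=\lambda\Lambda^{-1}\theta$. Define
$$b_m=\sum_a\xi_m(a\mid q_t)\,|\langle\beta,a\otimes q_t\rangle|+5\,\|\hat\xi_m(\cdot\mid q_t)-\xi_m(\cdot\mid q_t)\|_1 .$$

**Lemma 11 (Estimation Error).** *With probability at least $1-1/T$, we have $|\hat R_m-R_m(q_t)|\le w_m+b_m$ for all rounds, layers, and models. Moreover, $\mathbb E\sum_tb_{m_t}^2\le B$ over the rounds recorded in any one layer.*

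*Proof.* The queries are fixed, so we may draw in advance an item for every pair $(t,m)$ and all coins of the algorithm. Condition on these draws.

Fix $\ell$. Run only layers $1,\dots,\ell$, omit Step 3 in layer $\ell$, and discard the rounds that these layers do not record. This run reproduces their records. It reads $\eta_t$ only when round $t$ is recorded below layer $\ell$, because widths and forecasts use no rewards. Whether it reads $\eta_t$ depends only on values read earlier.

Now condition on all values read. The unread noises remain independent with their original laws. The recorded rounds, items, matrices, and forecasts of layer $\ell$ are now fixed. For fixed $x$, the variable $\langle\zeta,x\rangle$ is therefore sub-Gaussian with variance proxy $\sum_\tau(x^\top\Lambda^{-1}x_\tau)^2\le\|x\|^2_{\Lambda^{-1}}$. Its absolute value exceeds $\sqrt\lambda\|x\|_{\Lambda^{-1}}$ with probability at most $2e^{-\lambda/2}$.

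Take a union bound over $TL(N+M)$ choices, noting that $L\le T$. With probability at least $1-1/T$, we always have
$$|\langle\zeta,a\otimes q_t\rangle|\le1\quad\text{and}\quad|\langle\zeta,\hat x_m\rangle|\le w_m .$$

On this event, $y(a)=\langle\theta+\zeta,a\otimes q_t\rangle$ lies in $[-2,2]$. Write $\delta=\|\hat\xi_m(\cdot\mid q_t)-\xi_m(\cdot\mid q_t)\|_1$ and $f(a)=|\langle\beta,a\otimes q_t\rangle|$. The $\hat\xi_m$-average of $y$ is within $w_m+\delta$ of $R_m(q_t)$. The clipped prediction for $a$ is within $\min\{f(a),4\}$ of $y(a)$. The $\hat\xi_m$-average of this minimum is at most the $\xi_m$-average of $f$ plus $4\delta$. This proves the first claim.

For the second claim, the Sherman–Morrison formula gives, on each recorded round,
$$\theta^\top\Lambda_t^{-1}\theta-\theta^\top\Lambda_{t+1}^{-1}\theta=\frac{(x_t^\top\Lambda_t^{-1}\theta)^2}{1+\|x_t\|^2_{\Lambda_t^{-1}}}\ge\frac{\langle\beta_t,x_t\rangle^2}{2\lambda^2}.$$
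Telescoping yields $\sum_t\langle\beta_t,x_t\rangle^2\le2\lambda d_q$. Conditional Jensen and Lemma 3 then give $\mathbb E\sum_tb_{m_t}^2\le4\lambda d_q+50\mathcal E=B$. ∎

### B.4 Regret Bound (Theorem 5)

Say that layer $\ell$ *fails* in a round if the round reaches Step 2 of that layer and some $m\in\mathcal C$ has $b_m>2^{-\ell}$.

Work on the event of Lemma 11. Suppose that a best model is in $\mathcal C$ and that layer $\ell$ executes Step 3 without failing. All estimates on $\mathcal C$ are then accurate to $2\cdot2^{-\ell}$. So the best model survives, and every survivor has gap at most $8\cdot2^{-\ell}$.

By induction, if no earlier layer fails, every model entering layer $\ell$ has gap at most $16\cdot2^{-\ell}$. Let $\ell_t$ be the layer that records round $t$. The chosen model belongs to every earlier candidate set, so the regret of the round is at most
$$16\Big(2^{-\ell_t}+\sum_\ell2^{-\ell}\,\mathbf 1[\ell\text{ fails}]\Big).$$
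We bound the expected total of this expression in three parts.

**Rounds ending in Step 1.** Here $2^{-\ell_t}<w_{m_t}$. Since $\Lambda_t\succeq\lambda I$,
$$w_{m_t}^2\le2\lambda\|\bar x_t\|^2_{\Lambda_t^{-1}}+2\|\hat\xi_{m_t}(\cdot\mid q_t)-\xi_{m_t}(\cdot\mid q_t)\|_1^2 .$$
By Cauchy–Schwarz and Lemmas 3 and 4, the expected sum of $2^{-\ell_t}$ over these rounds is at most $\sqrt{2LT(\lambda\Phi+\mathcal E)}$.

**Rounds ending in Step 2.** These contribute at most $T\sum_\ell2^{\ell-L}2^{-\ell}=LT2^{-L}$.

**Failures.** If a round reaches Step 2 of layer $\ell$, then $2^{-\ell}\mathbf 1[\ell\text{ fails}]\le2^\ell\sum_{m\in\mathcal C}b_m^2$. Each $m\in\mathcal C$ is then played and recorded there with conditional probability at least $2^{\ell-L}/M$. By Lemma 11, the layer contributes at most $2^LMB$ in expectation.

The complement of the event of Lemma 11 costs at most $2$. Altogether,
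$$\mathfrak R_T\le2+16\Big(\sqrt{2LT(\lambda\Phi+\mathcal E)}+LT2^{-L}+L2^LMB\Big).$$
If $T>MB$, the last two terms sum to at most $3L\sqrt{MBT}$. Otherwise $\mathfrak R_T\le2T\le2\sqrt{MBT}$. ∎

## C Lower Bound (Theorem 6)

**A spherical code.** Put $\gamma=1/(2\rho)$, $\rho'=(1-\gamma)\rho=\rho-\frac12$, and $\kappa'=\kappa(s,\rho')$. Since $\mathbb Ee^{\rho u_1}$ increases with $\rho$, we have $\kappa/\sqrt e\le\kappa'\le\kappa$.

Draw $\lfloor\kappa'/12\rfloor+1$ independent uniform unit vectors $u^{i}\in\mathbb R^s$. For each $i$, the sum below has mean at most $1/12$. By Markov's inequality, in some outcome at least half of the indices satisfy
$$\sum_{i'\ne i}e^{\rho'(\langle u^i,u^{i'}\rangle-1)}\le\frac16.\tag{1}$$
Thus there are $k_0=\lceil\kappa'/24\rceil\le\kappa$ vectors that all satisfy (1).

Let $W=\min\{e^{\rho'}/6,\ d_a/2\}$, which is at least $2$. Define
$$k=\min\{k_0,\lfloor W/2\rfloor\},\qquad J=\min\{M,\lfloor W/k\rfloor\}\ge2 .$$
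Then $\min\{Mk_0,W/2\}\le Jk\le\min\{Mk_0,W\}$. In particular, $Jk=\Omega(K)$ and $Jk\le K$. Keep $k$ of the vectors and view them in $\mathbb R^{s'}$, where $s'=\min\{s,k\}$.

**The instance.** Let $d'=\lfloor d_q/2\rfloor$. For $m\in[J]$, $i\in[k]$, and $j\in[d']$, define
$$a_{m,i}=\big(\sqrt{1-\gamma}\;e_m\otimes u^i,\ \sqrt\gamma\,e_{m,i}\big),\qquad q_{i,j}=\big(\sqrt{1-\gamma}\;u^i,\ \sqrt\gamma\,e_j\big).$$
These are unit vectors in dimensions $Js'+Jk\le d_a$ and $s'+d'\le d_q$. Let $\Psi_m(x,y)=(\rho\,e_m\otimes x,\,0)$, which has rank $s'$ and norm $\rho$. Any further models are copies of model 1, and we count their use as use of model 1.

On $q_{i,j}$, model $m$ gives score $\rho'\langle u^i,u^{i'}\rangle$ to $a_{m,i'}$ and score $0$ to all other items. By (1) and $Jke^{-\rho'}\le1/6$, it returns $a_{m,i}$ with probability at least $3/4$.

Draw a table $g\in[J]^{k\times d'}$ uniformly. Let $\Psi^*$ act only between the second blocks, with entry $\Delta/\gamma$ in row $(g_{ij},i)$ and column $j$ for every $(i,j)$, and zeros elsewhere. Then
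$$r(q_{i',j},a_{m,i})=\Delta\,\mathbf 1[m=g_{ij}].$$
On $q_{i,j}$, model $g_{ij}$ earns at least $3\Delta/4$, and every other model earns at most $\Delta/4$.

Present each query $\tau=\lfloor T/(kd')\rfloor$ times, and fill the remaining rounds with the zero query. Set $\Delta^2=J/(6\tau)$. The condition on $T$ gives $\tau\ge\rho^2Jkd'$. Hence $\|\Psi^*\|_F^2=4\rho^2Jkd'/(6\tau)\le1$, and the instance is admissible.

**Information.** We use the change-of-measure argument of Auer et al. (2002). Fix $(i,j)$ and all other entries of $g$. Let $\mathbb P_m$ be the law of the interaction when $g_{ij}=m$. Let $\mathbb P_0$ be the law when the corresponding entry of $\Psi^*$ is deleted.

Let $Y_m$ count the rounds with a query of the form $q_{i',j}$ and item $a_{m,i}$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_m)=\frac12\Delta^2\,\mathbb E_0Y_m$. For $i'\ne i$, any model answers $q_{i',j}$ with one of $a_{1,i},\dots,a_{J,i}$ with probability at most $e^{\rho'(\langle u^i,u^{i'}\rangle-1)}+Je^{-\rho'}$. These bounds sum over $i'\ne i$ to at most $1/3$. Therefore $\sum_m\mathbb E_0Y_m\le4\tau/3$.

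Let $U_m$ count the rounds in which $q_{i,j}$ is routed to $m$, so that $\sum_mU_m=\tau$. By Pinsker's and Jensen's inequalities,
$$\frac1J\sum_m\mathbb E_mU_m\le\frac\tau J+\tau\sqrt{\frac{\Delta^2\tau}{3J}}\le\frac\tau2+\frac\tau{\sqrt{18}}\le\frac{3\tau}4 .$$
Each of the $kd'$ queries is thus misrouted at least $\tau/4$ times on average, at a cost of at least $\Delta/2$ each. The regret, averaged over $g$, is at least
$$kd'\tau\Delta/8=\Omega\big(\sqrt{Jk\,d'\,T}\big)=\Omega\big(\sqrt{Kd_qT}\big).\qquad∎$$

## D Adaptive Queries (Theorem 8)

We use the notation of Appendix A in $\mathbb R^s$, and put $D=s+\log(NT)$.

**Lemma 12 (Approximate Dimension).** *There is a subspace of $\mathbb R^{\mathcal A}$ of dimension at most $(CD/s)^s\kappa\log(2\rho)$ that is within $\ell_1$-distance $2/T$ of every $p_z$ with $\|z\|\le\rho$.*

*Proof.* Suppose that $\langle z,v_a\rangle$ varies by at most $4D$ over a set $\mathcal B$ of items. The Taylor polynomial of $e^x$ of degree $\lceil30D\rceil$ has relative error at most $1/T$ on $[0,4D]$. So on $\mathcal B$, the function $p_z$ agrees with a polynomial in $v_a$ of that degree, up to relative error $1/T$. Such polynomials, extended by zero outside $\mathcal B$, form a space of dimension at most $(CD/s)^s$. For $\|z\|\le D$ we take $\mathcal B=\mathcal A$.

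It remains to treat each of the $O(\log(2\rho))$ ranges $\omega\le\|z\|<2\omega$, where $\omega=2^jD\le\rho$. Put $\varepsilon=D/\omega\le1$. Call a pair $(n,a)$, with $n$ a unit vector, *active* if $\langle n,v_a\rangle\ge h(n)-\varepsilon$. The items that are inactive for $z/\|z\|$ have total probability at most $Ne^{-D}\le1/T$.

Partition $\mathbb R^s$ into the Voronoi cells of a maximal $\sqrt\varepsilon/2$-separated set. Each cell has diameter at most $\sqrt\varepsilon$. By volume comparison, a set of diameter $3\sqrt\varepsilon$ meets at most $C^s$ cells. For cells $P,Q$, define
$$\mathcal B_{P,Q}=\{a:\ v_a\in Q,\ \text{and }(n',a)\text{ is active for some unit }n'\in P\}.$$

Suppose $n=z/\|z\|\in P$. As $Q$ varies, these sets are disjoint and cover the items active for $n$. For $a,b\in\mathcal B_{P,Q}$, with $n'$ a witness for $a$,
$$\langle n,v_b-v_a\rangle\le\langle n',v_b-v_a\rangle+\|n-n'\|\,\|v_b-v_a\|\le2\varepsilon .$$
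Hence $\langle z,v_a\rangle$ varies by at most $4D$ on $\mathcal B_{P,Q}$. The sum of the polynomial spaces of these sets therefore approximates $p_z$ to within $2/T$.

We now count the nonempty sets. Two active pairs satisfy $\langle n-n',v_a-v_b\rangle\ge-2\varepsilon$, and their values of $\sigma$ differ by at most $\varepsilon$. By Lemma 10,
$$\|n-n'\|^2+\|v_a-v_b\|^2\le4\|u-u'\|^2+\varepsilon^2+4\varepsilon .$$
Cover the sphere by $C^s\varepsilon^{-(s-1)/2}$ sets of diameter $\sqrt\varepsilon$. For active pairs lifted into the same set, the right side is at most $9\varepsilon$. Such pairs meet at most $C^{2s}$ pairs of cells. Finally, $\varepsilon^{-(s-1)/2}\le(\rho/s)^{(s-1)/2}\le\kappa$ by Proposition 2. ∎

*Proof of Theorem 8.* For a kernel $\Psi$ in the net $\mathcal N$ of Appendix B.1, let $\bar a_\Psi(q)$ be its mean recommended item. Map the subspace of Lemma 12 by $p\mapsto\sum_ap(a)a$. This gives a subspace $E_\Psi\subseteq\mathbb R^{d_a}$ of dimension $\widetilde O(F)$ within $2/T$ of every $\bar a_\Psi(q)$.

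Let $\mathcal F$ consist of the functions $q\mapsto\langle\bar a_\Psi(q),\Theta q\rangle$. Here $\Psi\in\mathcal N$, and $\Theta$ ranges over a $1/T$-net of the linear maps $\mathbb R^{d_q}\to E_\Psi$ of norm at most $1$. Then
$$\log|\mathcal F|=\widetilde O\big(Fd_q+s(d_a+d_q)\big).$$
Choose $\Psi$ nearest to $\Psi_m$, and $\Theta$ nearest to the projection of $\Psi^*$ onto $E_\Psi$. The resulting function is uniformly within $O(1/T)$ of $R_m$. So one of the $|\mathcal F|^M$ policies $q\mapsto\arg\max_mf_m(q)$, with $f_m\in\mathcal F$, is $O(1/T)$-optimal on every query.

For $M$ arms, a finite policy set $\Pi$, and possibly adaptive losses in $[0,1]$, EXP4 has expected regret at most $\sqrt{2TM\log|\Pi|}$ against each fixed policy (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). Run it on these policies, after clipping the rewards at $\pm(1+\sqrt{2\log(2T)})$ and rescaling. Clipping changes each conditional mean by at most $1/T$. The regret is therefore $\widetilde O\big(M\sqrt{T\log|\mathcal F|}\big)$, as claimed. ∎
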